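\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\NoCaptionOfAlgo
\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Con}{\texttt{Con}}
\newcommand{\Load}{\texttt{Load}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Psuc}{P_{\mathrm{suc}}}
\newcommand{\Pcol}{P_{\mathrm{col}}}
\newcommand{\alg}{\textsc{SquareOff}\xspace}
\newcommand{\lowball}{\textsc{Lowball}\xspace}

\title{Dynamic Wakeup by Repeated Squaring:\\ Tight Latency and Collision Cost for Unknown $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Wakeup by Repeated Squaring}
\institute{}

\begin{document}
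\maketitle

\begin{abstract}
In dynamic wakeup, an adversary activates up to $n$ anonymous packets over time on a slotted channel, and the task ends once some packet transmits alone. Packets have only local clocks and private randomness, cannot detect collisions, and do not know $n$. Each collision has a known cost $\CC$. For fixed $0<\epsilon\le1/2$, Biswas and Young bound the expected latency and the expected collision cost by $O(n\log^{\Theta(1/\epsilon)}n)$ when $\CC$ is below a threshold of order $\lg^{1/\epsilon}n$. Above it, their bounds are $O(\CC^{1/2+\epsilon}\ln\CC)$ and $O(\sqrt{\CC})$, respectively.

We give an algorithm, \alg, that improves both regimes against an adaptive adversary. Below the threshold, its expected latency is at most $(n/\ln n)(\lg\lg n+O(1))$, and its expected collision cost is at most $\CC$ times this. Above the threshold, it removes the factor $\ln\CC$. For fixed $\CC$ and growing $n$, the first two bounds are optimal, including the leading constant, among all algorithms with finite expected latency on two simultaneously activated packets. Moreover, for each such algorithm, one setting of the parameters of \alg does as well in both worst-case expectations, up to an absolute constant factor, for all $n\ge2$ at once.
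\end{abstract}

\section{Introduction}

Devices that share a channel must break symmetry before any of them can be heard. The \defn{wakeup} problem isolates this first step: some of the devices hold a packet, and one of them must transmit while all others are silent. The number of slots this takes is the \defn{latency}. A slot with several senders is a \defn{collision}, and in real networks it can waste far more time than an idle slot~\cite{ACY}.

Biswas and Young~\cite{BY} recently studied wakeup with a charge of $\CC$ per collision in the dynamic setting, where packets arrive at adversarial times and know neither the global time nor their number $n$. Their algorithm, \lowball, has expected costs that depend only on $\CC$ as long as $\CC$ exceeds a polylogarithmic threshold in $n$. Below the threshold, the guarantee is $n$ times a large power of $\log n$. Every fixed value of $\CC$ falls below the threshold as the system grows, so this second regime includes the classical problem with unit-cost collisions. We ask: {\it What is the smallest expected cost of dynamic wakeup in this regime, and can it be attained without weakening the guarantee above the threshold?}
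\medskip

\noindent{\bf Why Expectation Matters.} If a fixed probability of failure is tolerated, the optimal latency in the classical problem is $\Theta(n/\log n)$~\cite{JS05}. An algorithm with finite expected latency has an extra duty: two unlucky packets must keep retrying until they separate. A packet cannot tell whether it has one competitor or a great many, so the same retries occur in large systems, where they congest the channel. We show that a packet must make $\lg\lg n-O(1)$ attempts, in expectation, during $n$ unsuccessful slots. The adversary needs about $\ln n$ attempts per slot to keep the channel blocked. For fixed $\CC$, the optimal expected latency turns out to be $(1+o(1))\,n\lg\lg n/\ln n$.

\subsection{Model and Notation}\label{sec:model}

We use the model of~\cite{BY}, except that we allow every $\CC\ge1$ and need no upper bound on $\CC$. There are $n\ge2$ packets without identifiers. All run the same algorithm with private randomness. A packet knows $\CC$ and the time since its own activation, and has no information about $n$.
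\medskip

\noindent{\bf Communication.} In each \defn{slot}, an active packet either listens or sends; sending is called an \defn{attempt}. A slot with zero, one, or several senders is \defn{empty}, a \defn{success}, or a \defn{collision}, respectively. The first success ends the execution. A slot is \defn{reached} if no earlier slot is a success.
\medskip

\noindent{\bf No Collision Detection.} Empty slots and collisions look the same to the packets. Hence a packet learns nothing from the channel while the execution lasts, although it may remember its own attempts.
\medskip

\noindent{\bf Adversarial Activations.} An adaptive adversary activates between $1$ and $n$ packets, and slot $1$ is the slot of the first activation. It selects the activations for slot $t$ after seeing everything that happened before slot $t$, but without seeing the random choices for slot $t$.
\medskip

\noindent{\bf Metrics.} The latency $L$ is the index of the successful slot, or $\infty$ if there is none. The \defn{collision cost} is $\CC$ times the number of collisions in the execution. For an algorithm $A$ and a given $\CC$, we write $\LL_A(n)$ and $\KK_A(n)$ for the suprema of the expected latency and the expected collision cost over all adversaries. The \defn{pair latency} $T_A$ is the expected latency when two packets are activated in slot $1$ and no others arrive. Clearly $\LL_A(n)\ge T_A$, so an algorithm with $T_A=\infty$ has infinite worst-case expected latency for every $n\ge2$.
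\medskip

\noindent{\bf Notation.} The logarithms $\lg$ and $\ln$ have bases $2$ and $e$. Hidden constants are absolute unless we say otherwise.

\subsection{Our Results}

\noindent{\bf Upper Bound.} Our algorithm, \alg, has one parameter: a finite list of integers that we call its \defn{profile}. A simple profile gives the following improvement of the main theorem of~\cite{BY}.

\begin{theorem}\label{thm:upper}
Fix $0<\epsilon\le1/2$. With a profile depending only on $\CC$ and $\epsilon$, \alg has the following guarantees for every $n\ge2$ and every adaptive adversary.
\begin{enumerate}[leftmargin=15pt]
\item \textbf{Large-$\CC$ regime.} For $\CC\ge\lg^{1/\epsilon}n$, it has expected latency $O(\CC^{1/2+\epsilon})$ and expected collision cost $O(\sqrt{\CC})$.
\item \textbf{Small-$\CC$ regime.} For $\CC<\lg^{1/\epsilon}n$, it has expected latency at most
$$
\frac{n}{\ln n}\bigl(\lg\lg n+O(1)\bigr),
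$$
and expected collision cost at most $\CC$ times this quantity. Here the $O(1)$ term depends only on $\epsilon$.
\end{enumerate}
\end{theorem}

In the small-$\CC$ regime, the bounds derived for \lowball are $O(n\lg^{1/(2\epsilon)+6}n)$ for latency and $O(n\lg^{3/(2\epsilon)+6}n)$ for collision cost. Theorem~\ref{thm:upper} makes the latency sublinear, and it lowers the collision cost to $O(n\lg^{1/\epsilon-1}n\,\lg\lg n)$. In the large-$\CC$ regime, it saves a factor $\ln\CC$ in latency.
\medskip

\noindent{\bf Lower Bound.} The lower bounds of~\cite{BY} concern \defn{age-based batch-fair} algorithms, in which a packet sends independently in each slot with a probability determined by its age and by $\CC$. Ours covers every algorithm in the model that has finite pair latency.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that, for every $\CC$, every algorithm $A$ with $T_A<\infty$, and every $n\ge2$:
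$$
\min\left\{\LL_A(n),\frac{\KK_A(n)}{\CC}\right\}
\ge e^{-cT_A/\ln n}\cdot\frac{n}{\ln n}\bigl(\lg\lg n-\lg\lg T_A-c\bigr).
$$
If $A$ is also age-based batch-fair, then the minimum is at least $n/10$ once $n$ is large enough in terms of $T_A$.
\end{theorem}

For fixed $A$ and $\CC$, the right-hand side is $(n/\ln n)(\lg\lg n-O(1))$, with the $O(1)$ depending on $T_A$. This matches Theorem~\ref{thm:upper} up to an additive $O(n/\ln n)$. The last assertion shows that sublinear expected latency is impossible, for fixed $\CC$, in the class that contains \lowball.
\medskip

\noindent{\bf All System Sizes at Once.} Some dependence on $T_A$ in Theorem~\ref{thm:lower} is necessary, because an algorithm can protect larger systems by starting more slowly. Algorithms may therefore trade their costs at one value of $n$ against their costs at another. Our last theorem says that the profiles of \alg capture all such tradeoffs, up to constant factors.

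\begin{theorem}\label{thm:all}
For every $\CC$ and every algorithm $A$ with $T_A<\infty$, there is a profile for which the resulting instance $A'$ of \alg satisfies
$$
\LL_{A'}(n)=O(\LL_A(n))\quad\text{and}\quad\KK_{A'}(n)=O(\KK_A(n))\qquad\text{for all }n\ge2.
$$
The profile does not depend on $n$, and the hidden constants do not depend on $A$, $\CC$, or $n$.
\end{theorem}

\section{Related Work}\label{sec:related}

When all packets start together, the optimal expected latency is $\Theta(\log n)$ without collision detection; see Newport~\cite{Newport}. With collision detection, Willard~\cite{Willard} achieves $O(\log\log n)$. Collision costs were added to static wakeup by Biswas and Young~\cite{BYstatic}, and to static contention resolution, where every packet must succeed, by Biswas et al.~\cite{BCY}.

G\k{a}sieniec et al.~\cite{GPP} compare global and local clocks for dynamic wakeup. For anonymous packets with local clocks and unknown $n$, Jurdzi\'nski and Stachowiak~\cite{JS05} prove the bound $\Theta(n/\log n)$ for fixed error probability. De Marco et al.~\cite[Theorem~6.2]{DKS} show that the protocol \textsc{DecreaseSlowly} finishes in $O(n)$ slots with high probability. Neither statement gives an upper bound on the expectation, and we know of no earlier $o(n)$ bound on the expected latency for fixed $\CC$ in this model. If a polynomial upper bound on $n$ is known, the optimal expected latency drops to $\Theta(\log^2n)$~\cite{JS15}.

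The choice between expectation and bounded error matters in neighboring problems too. Cai et al.~\cite{Cai} separate the two objectives for memoryless contention resolution with local clocks. Chang and Jiang~\cite{CJ} show that static leader election without collision detection needs $\Omega(\log\log n)$ energy, for infinitely many $n$, if its expected time is finite for one population size. We share their starting point: finite expected time for a few devices constrains the behavior of a device in any system. Their energy measure includes listening, whereas we must count transmissions alone, and up to an additive constant.
\medskip

\noindent{\bf Techniques from earlier work.} Our growing phase is that of \lowball~\cite{BY}, with chunks of unequal length. Lemmas~\ref{lem:growth} and~\ref{lem:lowcol} adapt two of its arguments: contention cannot cross a threshold without first lingering near it, and collisions can be charged to the probability of success. Backing off after one's own failed attempts goes back to Ethernet~\cite{MB}, and doubly exponential probabilities appear in~\cite{Willard}. Bounding the number of crowded slots by averaging is used in~\cite{DKS}. Our adversary has a short dense stream of arrivals and a long sparse one, following the layered adversaries of De Marco and Stachowiak~\cite{DS} and Cai et al.~\cite{Cai}, and the batch injections of~\cite{JS05}.

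\section{Algorithm Specification}\label{sec:algorithm}

A \defn{profile} is a sequence of integers $m_1\ge m_2\ge\cdots\ge0$ whose sum $g=\sum_jm_j$ satisfies $2\le g<\infty$. Set:
$$
\delta=\frac1{32},\qquad q_i=\delta\,g^{-2^i}\quad(i\ge0).
$$
Thus $q_0=\delta/g$ and $q_{i+1}=q_i^2/\delta<q_i$. A packet's state consists of a \defn{level} $j$ and the number $i$ of attempts it has made. In each slot it sends with probability $2^{-j}q_i$, using fresh randomness.
\smallskip

\noindent{\underline{\it Growing phase.}} A new packet starts at the largest level $j$ with $m_j>0$. It stays at level $j$ for a \defn{chunk} of $m_j$ slots and then moves to level $j-1$. After $g$ slots it is at level $0$, where it remains. The growing phase is never repeated.
\smallskip

\noindent{\underline{\it Squaring.}} Every attempt, whether during or after the growing phase, increases $i$ by one.

\begin{algorithm}[t]
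\caption{\bf \alg}
$j\leftarrow\max\{j' : m_{j'}>0\}$;\quad $q\leftarrow\delta/g$\\
\While{no success has occurred}{
  Send in the current slot with probability $2^{-j}q$\\
  \If{the packet sent}{$q\leftarrow q^2/\delta$}
  \If{$j>0$ and the packet has spent $m_j$ slots at level $j$}{$j\leftarrow j-1$}
}
\end{algorithm}
\medskip

\noindent{\bf Contention and Load.} Let $p_u(t)\le1/64$ be the sending probability of an active packet $u$ in a reached slot $t$. The \defn{contention} and the \defn{load} of the slot are:
$$
\Con(t)=\sum_up_u(t),\qquad \Load(t)=-\sum_u\ln(1-p_u(t)).
$$
Since $p\le-\ln(1-p)\le p(1+p)$ for $0\le p\le1/2$, we have $\Con(t)\le\Load(t)\le2\,\Con(t)$.

\begin{definition}\label{def:slots}
Let $\theta=\ln n-\ln\ln n$, so that $\theta\ge\max\{1,(\ln n)/2\}$. A reached slot $t$ is \emph{low} if $\Con(t)\le1/4$, \emph{high} if $\Load(t)>\theta+1$, and \emph{medium} otherwise. No slot is both low and high. The numbers of slots of the three kinds are $N_{\mathrm{low}}$, $N_{\mathrm{high}}$, and $N_{\mathrm{med}}$.
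\end{definition}

\subsection{Context and Overview}

\noindent{\bf A Baseline via Age-Based Backoff.} Suppose that a packet's sending probability depends only on its age. For the expected latency to be finite, these probabilities must sum to $\Omega(\ln t)$ over the first $t$ slots. A constant number of arrivals per slot then sustains logarithmic contention, which can block the channel for $\Omega(n)$ slots. \alg avoids this by lowering a packet's probability only when the packet actually sends.
\medskip

\noindent{\bf Handling High and Medium Slots.} After $\lg\lg n$ attempts, a packet's probability is below $1/n$. All packets together can therefore supply only about $n\lg\lg n$ units of load before they become negligible. Each high slot uses about $\ln n$ of these units, which gives the leading term of our bound. A medium slot succeeds with probability $\Omega((\ln n)/n)$, so we expect only $O(n/\ln n)$ of them.
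\medskip

\noindent{\bf Why Squaring Is Safe.} Such rapid backoff risks a long silence. At small contention $\lambda$, the next attempt is about $1/\lambda$ slots away. A collision can raise this wait to about $\delta/\lambda^2$, but a collision has probability at most $\lambda^2/2$ per slot. So collisions add only $O(\delta)$ to the expected wait per slot. We turn this into a proof by using reciprocal contention as a potential.
\medskip

\noindent{\bf Role of the Profile.} With $n$ packets, levels above $\lg n$ contribute little contention. Any appreciable contention therefore needs about $m_{\lfloor\lg n\rfloor}$ slots to double. This one entry of the profile controls both the number of collisions in low slots and the probability that any slot is medium or high. The sum of all entries is paid in latency.

\section{Upper-Bound Analysis}\label{sec:upper}

Throughout this section, fix a profile, a value $n\ge2$, and an adaptive adversary. Put:
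$$
k=\lfloor\lg n\rfloor,\qquad m=m_k,\qquad \rho=\max\{0,\lg\lg n-\lg\lg g\}.
$$

\subsection{Preliminaries and Helper Lemmas}

The \defn{history} $h_t$ consists of everything that happened before slot $t$ and the activations in slot $t$. Given a history that reaches slot $t$, packets send independently with known probabilities. Write $\Psuc(t)$ and $\Pcol(t)$ for the conditional probabilities of a success and of a collision. With $\lambda=\Con(t)$, we have:
\begin{equation}\label{eq:slot}
\Psuc(t)\ge\lambda e^{-\Load(t)}\ge\lambda(1-\lambda),\qquad \Pcol(t)\le\lambda^2/2.
\end{equation}
Indeed, $\Psuc(t)=\sum_up_u\prod_{v\ne u}(1-p_v)$, and $\prod_v(1-p_v)=e^{-\Load(t)}\ge1-\lambda$. The collision bound is a union bound over pairs.

\begin{lemma}\label{lem:marked}
Suppose that some reached slots are marked, that $h_t$ determines whether slot $t$ is marked, and that $\Psuc(t)\ge p>0$ in every marked slot. Then:
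\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item the execution passes $j$ marked slots without a success with probability at most $(1-p)^j$;
\item the expected number of marked slots is at most $\Pr(\text{some slot is marked})/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), condition successively on the history at each marked slot. For (b), $p$ times the expected number of marked slots is at most $\E[\sum_{t\text{ marked}}\Psuc(t)]$. This equals the probability that the execution ends in a marked slot, which requires that some slot be marked. \qed
\end{proof}

\begin{lemma}\label{lem:growth}
For $1/(8g)\le x\le1/4$, the probability that some reached slot has contention above $x$ is at most $e^{-xm/6}$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$, so every packet starts at level $k$ or higher. Let $t$ be the first slot with $\Con(t)>x$. The packets at level $k$ or higher in slot $t$ contribute at most:
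$$
n2^{-k}q_0\le 2q_0=\frac{1}{16g}\le\frac x2.
$$
The other packets therefore contribute more than $x/2$.

Let $u$ be one of these, at level $j<k$. It has completed a chunk of $m_{j+1}\ge m$ slots at level $j+1$. So in each slot $s\in[t-m,t)$ it was active, its level was at most $j+1$, and its attempt count was no larger than in slot $t$. Hence $p_u(s)\ge p_u(t)/2$.

It follows that $t>m$ and that the $m$ slots before $t$ have contention in $(x/4,x]$. None of them is a success. By~\eqref{eq:slot}, any slot with contention in this range has $\Psuc\ge3x/16\ge x/6$. The claim follows from Lemma~\ref{lem:marked}(a). \qed
\end{proof}

Set $\eta=e^{-m/24}$. Taking $x=1/4$ in Lemma~\ref{lem:growth} gives:
\begin{equation}\label{eq:eta}
\Pr(\text{some slot is medium or high})\le\eta.
\end{equation}

\subsection{Latency Analysis}

We bound the three terms of $L=N_{\mathrm{low}}+N_{\mathrm{med}}+N_{\mathrm{high}}$, beginning with the last two.

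\begin{lemma}\label{lem:medhigh}
We have $\E[N_{\mathrm{med}}]=O(\eta n/\ln n)$ and $\E[N_{\mathrm{high}}]\le\eta\,(n/\ln n)(\rho+O(1))=O(\eta n)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:slot}, a medium slot has $\Psuc\ge e^{-\theta-1}/4=(\ln n)/(4en)$. The first bound follows from Lemma~\ref{lem:marked}(b) and~\eqref{eq:eta}.

For the second, let $r=\lceil\rho\rceil$, so that $g^{2^r}\ge n$ and $q_r\le\delta/n$. Let $i_u(t)$ be the number of attempts made by $u$ before slot $t$. In any slot, the packets with $i_u(t)\ge r$ have total load at most $2\delta<1$. In a high slot, the remaining active packets thus have load above $\theta$. Using $-\ln(1-p)\le p(1+p)$ and summing over high slots, we obtain:
\begin{equation}\label{eq:budget}
\theta N_{\mathrm{high}}\le\sum_u\sum_{i=0}^{r-1}(1+q_i)\sum_{\substack{t\text{ high}\\ i_u(t)=i}}p_u(t),
\end{equation}
where $p_u(t)=0$ if $u$ is not yet active.

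Fix $u$ and $i$. The history $h_t$ determines whether $t$ appears in the innermost sum. The expectation of that sum is therefore the probability that $u$ makes its $(i+1)$-st attempt in a high slot, which is at most $\eta$ by~\eqref{eq:eta}. Since $\sum_iq_i\le1$, taking expectations in~\eqref{eq:budget} gives:
$$
\E[N_{\mathrm{high}}]\le\frac{\eta n(r+1)}{\theta}
\le\frac{\eta n}{\ln n}\,(\rho+2)\left(1+\frac{\ln\ln n}{\theta}\right)
\le\frac{\eta n}{\ln n}\bigl(\rho+O(1)\bigr).
$$
The last step uses $\rho\le\lg\lg n$ and $\theta\ge(\ln n)/2$. \qed
\end{proof}

The next inequality limits how far a collision can lower the contention.

\begin{lemma}\label{lem:square}
Let $w_u$ be finitely many positive weights with sum $W>0$, and let $S$ be a subset of their indices. If $W'\ge\sum_{u\notin S}w_u+\sum_{u\in S}w_u^2/\delta$, then:
$$
\frac1{W'}\le\frac2W+\frac{4\delta|S|}{W^2}.
$$
\end{lemma}

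\begin{proof}
If $\sum_{u\in S}w_u\le W/2$, then $W'\ge W/2$. Otherwise, Cauchy--Schwarz gives $W'\ge(W/2)^2/(\delta|S|)$. \qed
\end{proof}

\begin{lemma}\label{lem:low}
We have $\E[N_{\mathrm{low}}]=O(g+\eta n/\ln n)$.
\end{lemma}

\begin{proof}
Give each packet $u$ that is active in a reached slot $t$ the weight $w_u(t)=2^{-j}q_{i_u(t)}$, where $j$ is the level prescribed for $u$ in slot $\max\{t,g+1\}$. This level depends only on $t$ and the activation time of $u$. Since levels never increase, $w_u(t)\ge p_u(t)$, with equality for $t>g$.

Let $W_t$ be the total weight. Define $\Phi_t=1/W_t$ if slot $t$ is reached, and $\Phi_t=0$ otherwise. A packet activated in slot $1$ is at level $0$ in slot $g+1$, so $\Phi_1\le1/q_0=32g$.

Condition on a history that reaches slot $t$. Let $\lambda=\Con(t)$, and let $S$ be the set of senders. A listening packet's weight does not decrease, a sender's new weight is at least $w_u(t)^2/\delta$, and new activations only add weight. So $\Phi_{t+1}\le1/W_t$ after an empty slot, $\Phi_{t+1}=0$ after a success, and Lemma~\ref{lem:square} applies after a collision. Moreover:
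$$
\E\bigl[|S|\,\mathbf 1_{\{|S|\ge2\}}\mid h_t\bigr]\le\min\bigl\{\E[|S|(|S|-1)\mid h_t],\ \E[|S|\mid h_t]\bigr\}\le\min\{\lambda^2,\lambda\}.
$$
Using $W_t\ge\lambda$ and $4\delta=1/8$, we find:
$$
\Delta_t:=\E[\Phi_{t+1}-\Phi_t\mid h_t]\le\frac{\Pcol(t)-\Psuc(t)}{W_t}+\frac18\min\left\{1,\frac1\lambda\right\}.
$$
There are three cases.
\begin{itemize}[leftmargin=15pt]
\item If $t\le g$, then $\Pcol(t)\le\lambda/2\le W_t/2$ by Markov's inequality, so $\Delta_t\le1$.
\item If $t>g$ is low, then $W_t=\lambda\le1/4$, and~\eqref{eq:slot} gives $\Delta_t\le\lambda/2-(1-\lambda)+1/8\le-1/2$.
\item If $t>g$ is not low, then $\Delta_t\le2/\lambda$. This is at most $8$ in a medium slot. It is at most $4/\theta$ in a high slot, where $\lambda\ge\Load(t)/2>\theta/2$.
\end{itemize}
Sum these bounds up to a finite horizon, take expectations, and use $\Phi\ge0$. As the horizon grows, monotone convergence gives:
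$$
\tfrac12\,\E[\text{number of low slots after slot }g]\le33g+8\,\E[N_{\mathrm{med}}]+\frac4\theta\,\E[N_{\mathrm{high}}].
$$
By Lemma~\ref{lem:medhigh}, the right-hand side is $O(g+\eta n/\ln n)$. At most $g$ other slots are low. \qed
\end{proof}

In particular, $\E[L]<\infty$, so \alg succeeds with probability $1$.

\subsection{Collision Cost Analysis}

We count every medium or high slot as a collision, so only low slots need a further argument.

\begin{lemma}\label{lem:lowcol}
The expected number of collisions in low slots is $O(1/(m+1))$.
\end{lemma}

\begin{proof}
In a low slot, \eqref{eq:slot} implies $\Pcol(t)\le\Con(t)\Psuc(t)$. The expected number of collisions in low slots is therefore at most:
$$
\E\Bigl[\sum_{t\text{ low}}\Con(t)\Psuc(t)\Bigr]
=\E\bigl[\Con(L)\,\mathbf 1_{\{\text{slot $L$ is low}\}}\bigr]
\le\int_0^{1/4}\Pr(\Con(L)>x)\,dx.
$$
For $m=0$, the integral is at most $1/4$. For $m\ge1$, Lemma~\ref{lem:growth} bounds it by $1/(8g)+6/m$, and $g\ge m$. \qed
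\end{proof}

We can now state the guarantee for an arbitrary profile.

\begin{lemma}\label{lem:profile}
Let $A$ be \alg with any profile, and let $n\ge2$. With $k$, $m$, and $\rho$ as above:
\begin{align*}
\LL_A(n)&\le O(g)+e^{-m/24}\,\frac{n}{\ln n}\bigl(\rho+O(1)\bigr),\\
\frac{\KK_A(n)}{\CC}&\le O\Bigl(\frac1{m+1}\Bigr)+e^{-m/24}\,\frac{n}{\ln n}\bigl(\rho+O(1)\bigr).
\end{align*}
In particular, if $m\ge48k$, then $\LL_A(n)=O(g)$ and $\KK_A(n)=O(\CC/(m+1))$.
\end{lemma}

\begin{proof}
The latency bound follows from Lemmas~\ref{lem:medhigh} and~\ref{lem:low}, and the collision bound from Lemmas~\ref{lem:medhigh} and~\ref{lem:lowcol}. Their common last term is $O(2^ke^{-m/24})$. When $m\ge48k$, this is $O(e^{-m/48})=O(1/(m+1))$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Take $m_j=48\lceil\sqrt{\CC}\rceil$ for $1\le j\le\CC^\epsilon$, and $m_j=0$ otherwise. Then $48\le g=O(\CC^{1/2+\epsilon})$.
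\smallskip

\noindent\textbf{Case 1: $\CC\ge\lg^{1/\epsilon}n$.} Here $k\le\CC^\epsilon\le\sqrt{\CC}$, so $m=48\lceil\sqrt{\CC}\rceil\ge48k$. Lemma~\ref{lem:profile} gives expected latency $O(\CC^{1/2+\epsilon})$ and expected collision cost $O(\sqrt{\CC})$.
\smallskip

\noindent\textbf{Case 2: $\CC<\lg^{1/\epsilon}n$.} Here $g=O(\lg^{1+1/(2\epsilon)}n)=O(n/\ln n)$, where the last constant depends on $\epsilon$. Since $\rho\le\lg\lg n$, Lemma~\ref{lem:profile} gives the stated latency. The collision cost never exceeds $\CC L$. \qed
\end{proof}

\noindent{\bf Other profiles.} Unequal chunks let the collision cost adapt to the unknown $n$. For $\CC\ge2$, take $m_j=\lfloor48\,\CC^{1/2+\epsilon}/j\rfloor$. If $\lg n\le\CC^{1/4+\epsilon/2}$, then $m\ge48k$. Lemma~\ref{lem:profile} then gives expected latency $O(\CC^{1/2+\epsilon}\ln\CC)$ and expected collision cost $O(\CC^{1/2-\epsilon}\lg n)$. This is the latency bound of \lowball, on a wider range of $n$ when $\epsilon<1/2$, and the collision cost is $o(\sqrt{\CC})$ when $\lg n=o(\CC^\epsilon)$.

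\section{Lower Bound}\label{sec:lower}

We show that finite pair latency forces packets to retry, and then we use the retries to block the channel. The last subsection converts these bounds into a profile.
\medskip

\noindent{\bf Algorithm class and metrics.} Fix $\CC$ and an algorithm $A$ with $T=T_A<\infty$. A packet receives no information before the first success. Its behavior is therefore a random \defn{schedule} $X=(X_1,X_2,\ldots)$, where $X_t=1$ if it would send in its $t$-th slot and $X_t=0$ otherwise. Different packets have independent schedules with a common distribution. The entries of one schedule may be arbitrarily correlated. This general formalism also appears in~\cite{Cai}.

Two packets activated together succeed at the first position where their schedules differ. With $X'$ an independent copy of $X$, we get:
\begin{equation}\label{eq:pair}
T=\sum_{t\ge0}\Pr(X\text{ and }X'\text{ agree in their first $t$ entries}).
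\end{equation}
The $t$-th term is at least $2^{-t}$ by Cauchy--Schwarz, so $T\ge2$. Because $T<\infty$, no single schedule has positive probability. Only countably many schedules have finitely many ones, so almost surely the attempt times $\tau_1<\tau_2<\cdots$ are all finite. Define:
$$
\mu(t)=\E[X_1+\cdots+X_t],\qquad F(t)=\Pr(\tau_1\le t),\qquad t_j=\min\{t:F(t)\ge2^{-j}\}\quad(j\ge1).
$$
With probability at least $1/4$, neither of two packets sends before slot $t_1$. Hence $t_1\le4T$.

\subsection{The Number of Attempts}

To separate quickly, two packets need schedules of high entropy. An attempt near time $t$ supplies only about $\ln t$ entropy, and this limits how long a packet can wait before its next attempt.

\begin{lemma}\label{lem:attempts}
For every integer $s\ge2$, we have $\mu(s)\ge\lg\lg s-\lg\lg T-6$. If $A$ is age-based batch-fair, then $\mu(s)\ge\frac12\ln(s/T)$.
\end{lemma}

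\begin{proof}
Let $\pi_t$ be the probability, given $X$, that $X'$ agrees with $X$ in the first $t$ entries. Let $V=\sum_{t\ge0}\pi_t$, so that $\E[V]=T$ by~\eqref{eq:pair}. Put $\tau_0=0$. Then $H_i=\E[-\ln\pi_{\tau_i}]$ is the Shannon entropy, in nats, of $(\tau_1,\ldots,\tau_i)$, and $H_0=0$.

Since $\pi_t$ is nonincreasing, $\tau_{i+1}\,\pi_{\tau_{i+1}-1}\le V$. Writing $U=\pi_{\tau_{i+1}-1}/\pi_{\tau_i}$, we obtain:
$$
\ln\tau_{i+1}\le\ln V-\ln\pi_{\tau_i}-\ln U.
$$
Given $\tau_1,\ldots,\tau_i$, we have $U=G(\tau_{i+1})$, where $G(t)$ is the conditional probability that $\tau_{i+1}\ge t$. The event $U\le x$ says that $\tau_{i+1}$ is at least the first $t$ with $G(t)\le x$, so it has probability at most $x$. Hence $\E[-\ln U]\le1$. By Jensen's inequality, $\E[\ln V]\le\ln T$. Therefore:
\begin{equation}\label{eq:logtau}
\E[\ln\tau_{i+1}]\le y_i:=H_i+\ln T+1.
\end{equation}

Next we bound the growth of $H_i$. For $\xi>0$, apply Gibbs' inequality against the distribution on positive integers proportional to $t^{-1-\xi}$, whose normalizing sum is at most $1+1/\xi$. It shows that the entropy of $\tau_{i+1}$ is at most $(1+\xi)\E[\ln\tau_{i+1}]+\ln(1+1/\xi)$. Choose $\xi=2^{-i}$. Subadditivity of entropy and~\eqref{eq:logtau} give:
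$$
y_{i+1}\le(2+2^{-i})\,y_i+(i+1).
$$
In particular, all these quantities are finite. The numbers $z_i=y_i/2^i$ satisfy $z_{i+1}\le(1+2^{-i-1})z_i+(i+1)2^{-i-1}$. Since $\prod_{i\ge0}(1+2^{-i-1})\le e$ and $\sum_{i\ge0}(i+1)2^{-i-1}=2$, we have:
$$
z_i\le e(z_0+2)=e(\ln T+3)\le16\ln T,
$$
where the last step uses $T\ge2$. Thus $\E[\ln\tau_i]\le2^{i+3}\ln T$ for all $i\ge1$.

Let $\sigma=\lg\lg s-\lg\lg T$. Markov's inequality gives $\Pr(\tau_i>s)\le2^{i+3-\sigma}$. We may assume $\sigma\ge6$. With $J=\lfloor\sigma\rfloor-4$, we conclude:
$$
\mu(s)=\sum_{i\ge1}\Pr(\tau_i\le s)\ge J-\sum_{i=1}^J2^{i+3-\sigma}\ge J-1\ge\sigma-6.
$$

Finally, suppose that the entries $X_t$ are independent, with means $p_t$. Two schedules agree in position $t$ with probability $1-2p_t+2p_t^2\ge e^{-2p_t}$. So~\eqref{eq:pair} gives $T\ge s\,e^{-2\mu(s)}$, which is the second claim. \qed
\end{proof}

\subsection{Blocking the Channel}

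A stream of $\nu$ arrivals per slot produces $\nu\mu(t)$ expected senders in slot $t$. It blocks the channel once this number is slightly above $\ln n$, but a success may occur before then. We protect the early slots with a second, much denser stream. The following quantities measure the probability that this works.

Let $\varphi(x)=x$ for $0\le x\le1$, and $\varphi(x)=-\ln(1-(1+x)e^{-x})$ for $x>1$. For a Poisson variable $Z$ of mean $x$, the value $e^{-\varphi(x)}$ is $\Pr(Z=0)$ in the first case and $\Pr(Z\ge2)$ in the second. For integers $j,k\ge1$, define:
$$
B_j=\sum_{1\le t<t_1}\varphi\bigl(2^jF(t)\bigr),\qquad b_k=8\sum_{j\ge k/2}\frac{B_j}{j}.
$$

\begin{lemma}\label{lem:b}
We have $\varphi(x)\le8\min\{x,1/x\}$ for $x>0$. The sequence $(b_k)$ is nonincreasing, and $\sum_kb_k=O(T)$. For each $k\ge12$, some integer $j\in[k/2,2k/3]$ has $B_j\le b_k$.
\end{lemma}

\begin{proof}
For $x>1$, the number $v=(1+x)e^{-x}$ satisfies $v\le2/e<3/4$. Also $v\le2/x$, because $e^x\ge x(1+x)/2$. Hence $\varphi(x)\le v/(1-v)\le8/x$. The case $x\le1$ is immediate.

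Summing two geometric series, we get $\sum_j\varphi(2^jF(t))\le32$ for each $t$. So $\sum_jB_j\le32t_1\le128T$, and $\sum_kb_k=16\sum_jB_j=O(T)$. Monotonicity is clear from the definition.

For $k\ge12$, the interval $[k/2,2k/3]$ contains at least $k/12$ integers $j$, and each satisfies $12/k\le8/j$. The average of $B_j$ over these integers is therefore at most $b_k$. \qed
\end{proof}

\begin{lemma}\label{lem:block}
Let $n$ exceed a sufficiently large absolute constant. Put $k=\lfloor\lg n\rfloor$, $s=\lceil n^{1/4}\rceil$, and $\ell=\ln n+2\ln\ln n$. If $1\le y\le\mu(s)$, then:
$$
\min\left\{\LL_A(n),\frac{\KK_A(n)}{\CC}\right\}\ge e^{-b_k}\left(1-O\Bigl(\frac1{\ln n}\Bigr)\right)\frac{n}{\lceil\ell/y\rceil}.
$$
\end{lemma}

\begin{proof}
Take $j$ from Lemma~\ref{lem:b}, and set:
$$
a=2^j,\qquad \nu=\lceil\ell/y\rceil,\qquad M=\left\lfloor\frac{n-n/\ln n}{\nu}\right\rfloor.
$$
Then $\sqrt{n/2}\le a\le n^{2/3}$, $\nu=O(\ln n)$, and $s<M\le n$.

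The adversary activates $\nu$ \defn{steady} packets in each of the slots $1,\ldots,M$. For each of the slots $1,\ldots,s$, it also draws in advance an independent Poisson number of \defn{starters}, with mean $a$. It activates the starters in their slots if there are at most $n/\ln n$ in total, and otherwise omits them all. Thus it uses at most $n$ packets.

For the analysis, draw a full schedule for every steady packet and every starter, including any omitted ones. Call a slot $t\le s$ \defn{quiet} if $aF(t)\le1$. The quiet slots form a possibly empty prefix of $1,\ldots,s$.
\smallskip

\noindent\textbf{The starters.} For $t\le s$, let $Z_t$ count the starters whose first attempt falls in slot $t$. Let $Z_*$ count all other starters. By Poisson splitting, $Z_1,\ldots,Z_s,Z_*$ are independent Poisson variables, and:
$$
\E[Z_t]=a\sum_{v=1}^t\Pr(\tau_1=t-v+1)=aF(t).
$$
Let $E_0$ be the event that $Z_t=0$ in every quiet slot and $Z_t\ge2$ in every other slot $t\le s$. For $t\ge t_1$, we have $aF(t)\ge a/2$, and so $\varphi(aF(t))\le16/a$. Therefore:
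$$
\Pr(E_0)=\exp\Bigl(-\sum_{t\le s}\varphi(aF(t))\Bigr)\ge\exp\left(-B_j-\frac{16s}{a}\right).
$$
Conditioning on $E_0$ conditions each $Z_t$ separately on an event of probability at least $1/4$, and leaves $Z_*$ unchanged. So the conditional expectation of the number of starters is at most $4as$. By Markov's inequality, they are omitted with conditional probability at most $4as\ln n/n=O(n^{-1/12}\ln n)$. Let $E_1$ be the event that $E_0$ holds and the starters are not omitted. We have shown:
$$
\Pr(E_1)\ge e^{-b_k}\bigl(1-O(1/\ln n)\bigr).
$$

\noindent\textbf{The steady packets.} Let $E_2$ be the event that no steady packet is scheduled to send in a quiet slot, and that at least two are scheduled to send in each slot $t$ with $s<t\le M$.

If a steady packet sends in a quiet slot, then its first attempt is also in a quiet slot. A quiet slot $t$ receives $\nu F(t)\le\nu/a$ first attempts of steady packets in expectation. So the first requirement fails with probability at most $\nu s/a=O(n^{-1/4}\ln n)$.

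For $s<t\le M$, the number $N$ of steady senders is a sum of independent indicators, one per packet, with mean $\nu\mu(t)\ge\nu y\ge\ell$. Hence:
$$
\Pr(N\le1)\le\ell\,\E[\ell^{-N}]\le\ell\,e^{-(1-1/\ell)\ell}=\frac{e\ell}{n\ln^2n}.
$$
A union bound over at most $n$ slots gives $\Pr(E_2)\ge1-O(1/\ln n)$.
\smallskip

\noindent\textbf{Combining the streams.} The events $E_1$ and $E_2$ are independent. If both occur, every quiet slot is empty and every other slot up to $M$ is a collision. The latency and the number of collisions are then both at least $M-s\ge(1-O(1/\ln n))\,n/\nu$. This proves the bound for our randomized adversary. By averaging, for each metric some fixed sequence of activations does at least as well. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We first show that there is an absolute constant $c_1\ge9$ such that, for all $n\ge2$ and $k=\lfloor\lg n\rfloor$:
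\begin{equation}\label{eq:main-lower}
\min\left\{\LL_A(n),\frac{\KK_A(n)}{\CC}\right\}\ge e^{-b_k}\,\frac n{\ln n}\bigl(\lg\lg n-\lg\lg T-c_1\bigr).
\end{equation}
Let $y=\lg\lg n-\lg\lg T-8$. If $c_1$ is large enough, the right-hand side of~\eqref{eq:main-lower} is positive only when $y\ge1$ and $n$ is large enough for Lemma~\ref{lem:block}. Assume both. Since $\lg\lg s\ge\lg\lg n-2$, Lemma~\ref{lem:attempts} gives $y\le\mu(s)$. Also $y\le\lg\lg n$, so:
$$
\frac{1-O(1/\ln n)}{\lceil\ell/y\rceil}\ge\frac{y\,(1-O(1/\ln n))}{\ell+y}
\ge\frac{y}{\ln n}\left(1-O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\right)\ge\frac{y-O(1)}{\ln n}.
$$
Now Lemma~\ref{lem:block} yields~\eqref{eq:main-lower}. By Lemma~\ref{lem:b}, $kb_k\le\sum_ib_i=O(T)$. Thus $b_k=O(T/\ln n)$, and the first assertion follows.

If $A$ is age-based batch-fair, Lemma~\ref{lem:attempts} allows $y=\frac12\ln(s/T)$. As $n$ grows with $T$ fixed, $\ell/y\to8$ and $b_k=O(T/\ln n)\to0$. Lemma~\ref{lem:block} then gives a bound of at least $(1-o(1))\,n/9$, which eventually exceeds $n/10$. \qed
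\end{proof}

\subsection{Tradeoffs across System Sizes}

Inequality~\eqref{eq:main-lower} is the counterpart of the last term in Lemma~\ref{lem:profile}. We also need a counterpart of the term $1/(m+1)$. Define:
$$
d_k=\min_{1\le j\le k}\,(t_j-t_{j+1}).
$$
These are nonincreasing nonnegative integers, and $\sum_kd_k\le\sum_k(t_k-t_{k+1})\le t_1\le4T$.

\begin{lemma}\label{lem:first}
For $n\ge2$ and $k=\lfloor\lg n\rfloor$, we have $\KK_A(n)\ge\CC/(16e(d_k+1))$.
\end{lemma}

\begin{proof}
Choose $j\le k$ with $t_j-t_{j+1}=d_k$, and activate $N=2^j\le n$ packets in slot $1$. Generate the first attempt time of packet $u$ as $\min\{t:F(t)\ge U_u\}$, where the $U_u$ are independent and uniform on $(0,1)$. Consider the event that two of the $U_u$ lie in $(1/(2N),1/N]$ and all others exceed $1/N$. Its probability is:
$$
\binom N2\frac1{4N^2}\left(1-\frac1N\right)^{N-2}\ge\frac1{16e}.
$$
Condition on this event and on which two packets it selects. Their first attempt times are independent and identically distributed on the $d_k+1$ slots of $[t_{j+1},t_j]$. They coincide with probability at least $1/(d_k+1)$. No other packet sends before slot $t_j$, so in that case the first nonempty slot is a collision. \qed
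\end{proof}

\begin{proof}[of Theorem~\ref{thm:all}]
Let $h=\lceil2^{2c_1+1}\sqrt T\rceil$, with $c_1$ from~\eqref{eq:main-lower}. Let $A'$ be \alg with the profile:
$$
m_j=\lfloor24b_j\rfloor+d_j+48h\cdot\mathbf 1_{\{j\le h\}}.
$$
This is a nonincreasing sequence of nonnegative integers, and its sum satisfies $T\le g=O(T)$.

Fix $n\ge2$, and let $k=\lfloor\lg n\rfloor$. We compare the bounds of Lemma~\ref{lem:profile} with the costs of $A$. For the first terms, $\LL_A(n)\ge T$ and Lemma~\ref{lem:first} give:
\begin{equation}\label{eq:first-terms}
g=O(\LL_A(n)),\qquad \frac{1}{m_k+1}\le\frac1{d_k+1}=O\left(\frac{\KK_A(n)}{\CC}\right).
\end{equation}

\noindent\textbf{Case 1: $k\le h$.} Then $m_k\ge48k$. The claim follows from~\eqref{eq:first-terms} and the last assertion of Lemma~\ref{lem:profile}.
\smallskip

\noindent\textbf{Case 2: $k>h$.} Since $\lg T\le2\sqrt T$, we have $\lg n\ge2^{2c_1}\lg T$. So $\sigma=\lg\lg n-\lg\lg T$ is at least $2c_1$. Since $g\ge T$, the quantity $\rho$ in Lemma~\ref{lem:profile} is at most $\sigma$, and hence $\rho+O(1)=O(\sigma-c_1)$. Also $e^{-m_k/24}\le2e^{-b_k}$. Therefore:
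$$
e^{-m_k/24}\,\frac n{\ln n}\bigl(\rho+O(1)\bigr)=O\left(e^{-b_k}\,\frac n{\ln n}(\sigma-c_1)\right)
=O\left(\min\left\{\LL_A(n),\frac{\KK_A(n)}{\CC}\right\}\right),
$$
by~\eqref{eq:main-lower}. Together with~\eqref{eq:first-terms}, this proves both bounds. \qed
\end{proof}

\noindent{\bf Comparison with the earlier tradeoff.} Since $d_k\le4T/k$, Lemma~\ref{lem:first} implies $\KK_A(n)=\Omega(\CC\min\{1,(\lg n)/T\})$. Combined with $\LL_A(n)\ge T$, this extends the $\Omega(\sqrt{\CC})$ bound of~\cite{BY} on the larger of the two expectations to all algorithms in the model. It also shows that, for large $\CC$ and $\lg n=\Theta(\CC^\epsilon)$, expected collision cost $O(\sqrt{\CC})$ forces expected latency $\Omega(\CC^{1/2+\epsilon})$. So the first part of Theorem~\ref{thm:upper} has optimal latency for its collision cost at the threshold.

\section{Conclusion and Future Work}

For anonymous packets with local clocks, unknown $n$, and no collision detection, the optimal expected latency of dynamic wakeup with fixed $\CC$ is $(1+o(1))\,n\lg\lg n/\ln n$. Among algorithms with finite pair latency, the optimal expected collision cost is $\CC$ times this. \alg attains both while also improving the known latency for large $\CC$. With a suitable profile, it is within a constant factor of any given algorithm of finite pair latency at every system size.

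When $\CC$ grows with $n$, our bounds need not determine the leading constant, and the particular profile of Theorem~\ref{thm:upper} need not be the best one. Theorem~\ref{thm:all} reduces the design problem in that range to choosing a profile, up to constant factors, but the best constant in the exponent of Theorem~\ref{thm:lower} remains open. It would also be interesting to determine the optimal higher moments of the latency, which may call for a backoff rule slower than squaring.

\begin{thebibliography}{99}

\bibitem{ACY}
Anderton, W.C., Chakraborty, T., Young, M.: Windowed backoff algorithms for WiFi: theory and performance under batched arrivals. Distributed Computing \textbf{34}, 367--393 (2021)

\bibitem{BCY}
Biswas, U., Chakraborty, T., Young, M.: Softening the impact of collisions in contention resolution. In: Proc. SSS, pp. 398--416 (2024)

\bibitem{BYstatic}
Biswas, U., Young, M.: A gentle wakeup call: symmetry breaking with less collision cost. arXiv:2508.11006 (2025)

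\bibitem{BY}
Biswas, U., Young, M.: Dynamic wakeup under costly collisions. arXiv:2609.35662 (2026)

\bibitem{Cai}
Cai, Z., Chen, K., Du, S., Kopelowitz, T., Pettie, S., Plosk, B.: Contention resolution, with and without a global clock. arXiv:2602.12070 (2026)

\bibitem{CJ}
Chang, Y.-J., Jiang, S.: The energy complexity of Las Vegas leader election. In: Proc. SPAA (2022). arXiv:2205.08642

\bibitem{DKS}
De Marco, G., Kowalski, D.R., Stachowiak, G.: Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140 (2022)

\bibitem{DS}
De Marco, G., Stachowiak, G.: Asynchronous shared channel. In: Proc. PODC (2017)

\bibitem{GPP}
G\k{a}sieniec, L., Pelc, A., Peleg, D.: The wakeup problem in synchronous broadcast systems. SIAM Journal on Discrete Mathematics \textbf{14}(2), 207--222 (2001)

\bibitem{JS05}
Jurdzi\'nski, T., Stachowiak, G.: Probabilistic algorithms for the wake-up problem in single-hop radio networks. Theory of Computing Systems \textbf{38}, 347--367 (2005)

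\bibitem{JS15}
Jurdzi\'nski, T., Stachowiak, G.: The cost of synchronizing multiple-access channels. In: Proc. PODC (2015)

\bibitem{MB}
Metcalfe, R.M., Boggs, D.R.: Ethernet: distributed packet switching for local computer networks. Communications of the ACM \textbf{19}(7), 395--404 (1976)

\bibitem{Newport}
Newport, C.: Radio network lower bounds made easy. In: Proc. DISC (2014). arXiv:1405.7300

\bibitem{Willard}
Willard, D.E.: Log-logarithmic selection resolution protocols in a multiple access channel. SIAM Journal on Computing \textbf{15}(2), 468--477 (1986)

\end{thebibliography}

\end{document}
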